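\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the maximum likelihood theorem for\\ linear dynamic networks with rank-reduced Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a dynamic network with fewer noise sources than nodes, the measured signals have a singular distribution. For strictly proper modules, Gaussian noise and zero initial conditions, Weerts, Van den Hof and Dankers expressed the maximum likelihood estimate through a constrained prediction error criterion. It becomes a determinant criterion when the noise covariance is a free, separate parameter. We prove both statements from one change of variables with determinant one and the inequality $\exp(\mu-1)\ge\mu$. No theory of singular normal distributions is used. As in the original theorem, the likelihood is a density for the full-rank components together with an exact relation for the others. A separate result shows that a density with respect to Euclidean volume almost surely gives the same estimate, if the model set has bounded order and contains the true system, and the data record is long enough.
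\end{abstract}

\section{Introduction}

A dynamic network describes a collection of measured signals through the transfer functions that link them. When some nodes are free of noise, or several nodes share a disturbance, the noise is \emph{rank-reduced}. The data then lie in an affine subspace that depends on the unknown parameters, and the usual Gaussian likelihood \citep{astrom,ljung} does not apply directly.

Singular Gaussian models have been treated along several lines. Regression with a singular covariance matrix is studied by \citet{khatri} and \citet{srivastava}, and \citet{kuntz} show that defining the estimator already requires care. When the exact relations in the data are known, redundant variables can be eliminated, as done by \citet{barten} for demand systems and by \citet{damata} for networks. \citet{cao} split a low-rank process into a full-rank part and a deterministic function of that part, and identify the two separately.

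For networks in which the exact relations depend on the parameters, the maximum likelihood (ML) estimate is given by Theorem~1 of \citet{weerts}, which followed the open-loop study of \citet{vandenhof}. We know of no other proof of that theorem. The published proof is brief but rests on earlier results. It starts from the singular distribution of an innovation process with one component per node \citep{rao}. It then takes the form of the likelihood from \citet{khatri} and \citet{srivastava}, and refers to \citet{astrom} for the maximization over the covariance. The passage from the innovations to the measured signals is left implicit.

In this paper the theorem is proved without these results. We ask which noise record a given model needs in order to reproduce the data. There is at most one, the constraint of the theorem says that it exists, and the likelihood is its ordinary density. Singular covariance matrices, predictor theory and matrix differentiation play no role. The tools themselves are classical. A unit Jacobian underlies the full-rank theory, and the splitting of the signals is that of \citet{cao}. The eigenvalue bound for the covariance is a standard argument, see \citet{watson} and \citet{anderson}.

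Section~\ref{sec:net} describes the network, and Section~\ref{sec:setup} the model set and the likelihood. The theorem is stated in Section~\ref{sec:ml}, and its whole proof is Appendix~\ref{app:thm}. Section~\ref{sec:norm}, on which that proof does not depend, examines a second normalization of the likelihood.

\section{The dynamic network}\label{sec:net}

As in \citet{weerts}, $L$ node signals $w$ are driven by $K$ known excitation signals $r$ and by $p$ noise signals $e$, with $1\le p\le L$:
\begin{equation}\label{eq:net}
 w(t)=G^0(q)w(t)+R^0(q)r(t)+H^0(q)e(t).
\end{equation}
Here $q^{-1}$ is the unit delay, and
\begin{itemize}
\item $G^0$ is a strictly proper rational matrix with zero diagonal, whose entries are the modules;
\item $R^0$ and $H^0$ are proper rational matrices, and the first $p$ rows $H_a^0$ of $H^0$ form a monic matrix, that is, $H_a^0(\infty)=I$;
\item the vectors $e(t)$ are independent and $\mathcal N(0,\Lambda^0)$, with $\Lambda^0>0$, and $r$ is a fixed sequence.
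\end{itemize}
The subscripts $a$ and $b$ always denote the first $p$ and the last $L-p$ rows. The stability conditions imposed by \citet{weerts} will not be needed.

\emph{Zero initial conditions} means that all signals in the network and in the filters vanish for $t\le0$. We identify a signal with its record on $t=1,\dots,N$. A proper filter then acts as a block lower triangular matrix with its feedthrough in every diagonal block. In particular, \emph{a monic filter acts as a matrix of determinant one}.

\section{The identification setup}\label{sec:setup}

\begin{definition}[model set]\label{def:set}
A network model set is a family of quadruples $(G,R,H,\Lambda)$, indexed by $\theta\in\Theta$, each having the properties listed for $(G^0,R^0,H^0,\Lambda^0)$.
\end{definition}

We omit the argument $\theta$ where possible. With $\Gamma:=H_b(\infty)$, the prediction error $\varepsilon$ and the constraint signal $Z$ of \citet{weerts} are given by
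\begin{equation}\label{eq:eps}
 \check H:=\begin{bmatrix}H_a&0\\ H_b-\Gamma&I\end{bmatrix},\qquad
 \varepsilon:=\check H^{-1}\bigl[(I-G)w-Rr\bigr],\qquad
 Z:=\Gamma\varepsilon_a-\varepsilon_b .
\end{equation}
The inverse exists because $\check H$ is monic.

To define the likelihood, put $U:=(I-G)^{-1}R$ and $T:=(I-G)^{-1}H$. The model then reads
\begin{equation}\label{eq:split}
 w_a=U_ar+T_ae,\qquad w_b=U_br+T_be .
\end{equation}
Since $G(\infty)=0$, the filter $T_a$ is monic, and the first equation can be solved for $e$. So under each model $w_a$ is a nondegenerate Gaussian vector, and $w_b$ is an affine function of $w_a$.

\begin{definition}[likelihood]\label{def:lik}
The likelihood of $\theta$, for a measured record $w$, is
\[
 \ell(\theta):=f_\theta(w_a)\,P_\theta(w_b\mid w_a).
\]
Here $f_\theta$ is the Gaussian density of $w_a$. The conditional probability $P_\theta(w_b\mid w_a)$ is one if the affine function above maps the measured $w_a$ to the measured $w_b$, and zero otherwise. An ML estimate is a maximizer of $\ell$ at which $\ell>0$.
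\end{definition}

This is the convention by which \citet[Section~2]{weerts} describe a singular distribution: a density for the first $p$ components, and an exact relation for the rest. For $p=L$ the second factor is one and $\ell$ is the usual likelihood.

\section{The constrained criterion and maximum likelihood}\label{sec:ml}

Call $\theta$ \emph{feasible} if
\begin{equation}\label{eq:con}
 \frac1N\sum_{t=1}^N Z^\top(t,\theta)Z(t,\theta)=0,
\end{equation}
that is, if the record $Z$ is zero. Write
\[
 S(\theta):=\frac1N\sum_{t=1}^N\varepsilon_a(t,\theta)\varepsilon_a^\top(t,\theta).
\]

\begin{theorem}[\citealp{weerts}]\label{thm:ml}
Consider the Gaussian network \eqref{eq:net} and a model set as in Definition~\ref{def:set}, under zero initial conditions. The following holds for every $N\ge1$ and every record $w$.
\begin{enumerate}
\item The ML estimates are exactly the maximizers, subject to \eqref{eq:con}, of
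\begin{equation}\label{eq:La}
 \log L_a(\theta):=c-\frac N2\log\det\Lambda(\theta)
 -\frac12\sum_{t=1}^N\varepsilon_a^\top(t,\theta)\Lambda^{-1}(\theta)\varepsilon_a(t,\theta),
\end{equation}
where $c=-\frac{Np}{2}\log 2\pi$.
\item Suppose that $\Lambda$ is a free parameter, not shared with the filters $G,R,H$ that define $\varepsilon$. Then the ML estimates are exactly the $\theta$ that minimize $\det S(\theta)$ subject to \eqref{eq:con} and that have $\Lambda(\theta)=S(\theta)$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:thm}. \hfill$\Box$

\medskip
In part~2, ``free'' means that $\Lambda$ ranges over all positive definite matrices for each choice of $G,R,H$. The original statement presupposes this when it assigns the value $S$ to $\Lambda$. Both parts are equalities of sets, and these sets may be empty. In part~2, for instance, no ML estimate exists if some feasible model has a singular $S$.

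\begin{remark}
The proof uses strict properness only through the invertibility of $I-G$ and the determinant of $T_a$. It therefore also gives the likelihood for modules with direct feedthrough, a case set aside in Remark~4 of \citet{weerts}. Let $G$ be proper, assume that $I-G(\infty)$ and $T_a(\infty)$ are invertible, and keep the definitions \eqref{eq:eps}. The determinant in the change of variables is now $(\det T_a(\infty))^N$. Hence Theorem~\ref{thm:ml} holds with the objectives $|\det T_a(\infty)|^{-N}L_a$ and $(\det T_a(\infty))^2\det S$ in place of $L_a$ and $\det S$.
\end{remark}

\section{Normalization of the likelihood}\label{sec:norm}

Let $p<L$. Eliminating $e$ from \eqref{eq:split} shows that the records a model can produce form the affine subspace
\begin{equation}\label{eq:graph}
 w_b=Dw_a+Fr,\qquad D:=T_bT_a^{-1},\quad F:=U_b-DU_a .
\end{equation}
The filter $D$ is the deterministic relation of \citet{cao}. Definition~\ref{def:lik} measures volume on this subspace in the coordinates $w_a$. Using Euclidean volume instead gives the likelihood
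\begin{equation}\label{eq:euc}
 \ell_E(\theta)=\ell(\theta)\,\det(I+D^\top D)^{-1/2},
\end{equation}
with $D$ read as a matrix acting on records. The extra factor depends on $\theta$, and for short records it can change the estimate. The convention is thus part of the statement of Theorem~\ref{thm:ml}.

\begin{example}
Take $N=1$, $r(1)=1$, $\Lambda=1$, and the models $w_1=\theta r+e$, $w_2=2\theta e$, with $\theta\in\R$. Then $Z=2\theta(w_1-\theta)-w_2$. For $w=(1,0)$ the feasible values are $\theta=0$ and $\theta=1$. At these two values $\sqrt{2\pi}\,\ell$ equals $\exp(-1/2)$ and $1$, whereas $\sqrt{2\pi}\,\ell_E$ equals $\exp(-1/2)$ and $5^{-1/2}$. So $\ell$ selects $\theta=1$ and $\ell_E$ selects $\theta=0$. Both roots are simple, so the estimates differ for all $w$ near $(1,0)$. This event has positive probability when the true parameter is $1$.
\end{example}

For long records and model sets of bounded order that contain the true system, the difference disappears. No excitation condition on $r$ is required.

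\begin{proposition}\label{prop:norm}
In the setting of Theorem~\ref{thm:ml}, let the data be generated by a model $\theta_0\in\Theta$, and let $[\,D\ \ F\,]$ have McMillan degree at most $n$ for all $\theta\in\Theta$. Put $m:=2n+1$ and suppose that $N\ge pm(Km+1)$. Then, with probability one, all feasible $\theta$ satisfy $D(q,\theta)=D(q,\theta_0)$, and consequently $\ell$ and $\ell_E$ have the same maximizers.
\end{proposition}
\textbf{Proof:} See Appendix~\ref{app:prop}. \hfill$\Box$

\section{Conclusions}

For Gaussian networks with strictly proper modules and zero initial conditions, the constrained ML criterion follows from solving the network equation for the noise. The constraint is the condition for a solution to exist, and the objective is the density of that solution. A free noise covariance is then eliminated by a scalar inequality.

\appendix

\section{Proof of Theorem \ref{thm:ml}}\label{app:thm}

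\emph{Part 1.} Fix $\theta$. Since $H=\check H\left[\begin{smallmatrix}I\\ \Gamma\end{smallmatrix}\right]$, we have for every $p$-dimensional record $x$
\begin{equation}\label{eq:key}
 w=Gw+Rr+Hx
 \iff \varepsilon=\begin{bmatrix}I\\ \Gamma\end{bmatrix}x
 \iff x=\varepsilon_a\ \text{ and }\ Z=0 .
\end{equation}
If $Z\ne0$, no noise record produces $w$, and so $\ell(\theta)=0$. If $Z=0$, the noise record $\varepsilon_a$ produces $w$, and so $P_\theta(w_b\mid w_a)=1$. In that case the map $e\mapsto U_ar+T_ae$ sends $\varepsilon_a$ to $w_a$, and it has determinant one because $T_a$ is monic. Hence $f_\theta(w_a)$ is the density of $N$ independent $\mathcal N(0,\Lambda)$ vectors at the point $\varepsilon_a$, which is $L_a(\theta)$. Thus $\ell=L_a>0$ on the feasible set and $\ell=0$ outside it. This proves part~1.

\medskip\noindent
\emph{Part 2.} Neither $S$ nor feasibility depends on $\Lambda$. Let $\mu_1,\dots,\mu_p\ge0$ be the eigenvalues of the symmetric matrix $\Lambda^{-1/2}S\Lambda^{-1/2}$. The sum in \eqref{eq:La} equals $N\tr(\Lambda^{-1}S)=N\sum_i\mu_i$. Therefore $\log L_a=c-\frac N2(p+\log V)$, where
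\begin{equation}\label{eq:V}
 V:=\det\Lambda\,\prod_{i=1}^p\exp(\mu_i-1)\ \ge\ \det\Lambda\,\prod_{i=1}^p\mu_i=\det S .
\end{equation}
As $\exp(\mu-1)>\mu$ for $\mu\ne1$, equality holds exactly when all $\mu_i=1$, that is, when $\Lambda=S$. Even for singular $S$ the bound is the infimum over $\Lambda$: taking $\Lambda=S+\delta I$ makes all $\mu_i\le1$, so that $V\le\det(S+\delta I)\to\det S$ as $\delta\downarrow0$.

It follows that $V$ and $\det S$ have the same infimum over the feasible set. By \eqref{eq:V}, a feasible $\theta$ minimizes $V$ if and only if it minimizes $\det S$ and has $\Lambda=S$. By part~1, these minimizers are the ML estimates. \hfill$\Box$

\section{Proof of Proposition \ref{prop:norm}}\label{app:prop}

Let $\mathcal V\subseteq\R^N$ be spanned by the records $q^{-k}r_j$, $1\le j\le K$, $0\le k<m$, so that $\dim\mathcal V\le Km$. We first show that, with probability one, the $pm$ records
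\begin{equation}\label{eq:shifts}
 q^{-k}w_i,\qquad 1\le i\le p,\quad 0\le k<m,
\end{equation}
are linearly independent modulo $\mathcal V$. The Gram determinant of these records together with a basis of $\mathcal V$ is a polynomial in $w_a$. Since $w_a$ has a density, it suffices to find one $w_a$ at which this polynomial is nonzero.

Choose $Km+1$ disjoint intervals of $pm$ consecutive instants in $\{1,\dots,N\}$. One of them supports no nonzero element of $\mathcal V$, for otherwise $\dim\mathcal V\ge Km+1$. Let $t_0$ be its first instant, and let $w_i$ be the unit pulse at $t_0+(i-1)m$. The records \eqref{eq:shifts} are then the $pm$ unit pulses of that interval, which are independent modulo $\mathcal V$.

Now take data for which this independence holds, and any feasible $\theta$. By \eqref{eq:key}, both $\theta$ and $\theta_0$ can produce $w$, so both satisfy \eqref{eq:graph}. Subtraction gives
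\[
 \Delta_Dw_a+\Delta_Fr=0,\qquad \Delta_D:=D(\theta)-D(\theta_0),\quad \Delta_F:=F(\theta)-F(\theta_0).
\]
The filter $[\,\Delta_D\ \ \Delta_F\,]$ has a state-space realization of order at most $2n$. Let $A$ be its state matrix and put $d:=\det(I-q^{-1}A)$. Then $d\Delta_D$ and $d\Delta_F$ are polynomial matrices in $q^{-1}$ of degree at most $2n<m$. Each row of the identity $d\Delta_Dw_a=-d\Delta_Fr$ places a linear combination of the records \eqref{eq:shifts} in $\mathcal V$. All its coefficients must vanish, so $d\Delta_D=0$ and hence $\Delta_D=0$.

The factor in \eqref{eq:euc} is therefore constant on the feasible set, and outside this set both likelihoods vanish. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Anderson and Olkin(1985)]{anderson}
T.W. Anderson and I. Olkin. Maximum-likelihood estimation of the parameters of a multivariate normal distribution. \emph{Linear Algebra and its Applications}, 70:147--171, 1985.

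\bibitem[\AA str\"om(1980)]{astrom}
K.J. \AA str\"om. Maximum likelihood and prediction error methods. \emph{Automatica}, 16(5):551--574, 1980.

\bibitem[Barten(1969)]{barten}
A.P. Barten. Maximum likelihood estimation of a complete system of demand equations. \emph{European Economic Review}, 1:7--73, 1969.

\bibitem[Cao et~al.(2021)]{cao}
W. Cao, G. Picci and A. Lindquist. Identification of low rank vector processes. arXiv:2111.10899, 2021.

\bibitem[Galv\~ao da Mata et~al.(2023)]{damata}
J.V. Galv\~ao da Mata, A. Hansson and M.S. Andersen. Direct system identification of dynamical networks with partial measurements: a maximum likelihood approach. arXiv:2311.00369, 2023.

\bibitem[Khatri(1968)]{khatri}
C.G. Khatri. Some results for the singular normal multivariate regression models. \emph{Sankhy\=a, Series A}, 30:267--280, 1968.

\bibitem[Kuntz and Rawlings(2023)]{kuntz}
S.J. Kuntz and J.B. Rawlings. On multivariate linear regression with singular error covariances. TWCCC Technical Report 2023-02, 2023.

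\bibitem[Ljung(1999)]{ljung}
L. Ljung. \emph{System Identification: Theory for the User}. Prentice Hall, 2nd edition, 1999.

\bibitem[Rao(1973)]{rao}
C.R. Rao. \emph{Linear Statistical Inference and its Applications}. Wiley, 2nd edition, 1973.

\bibitem[Srivastava and von Rosen(2002)]{srivastava}
M.S. Srivastava and D. von Rosen. Regression models with unknown singular covariance matrix. \emph{Linear Algebra and its Applications}, 354:255--273, 2002.

\bibitem[Van den Hof et~al.(2017)]{vandenhof}
P.M.J. Van den Hof, H.H.M. Weerts and A.G. Dankers. Prediction error identification with rank-reduced output noise. In \emph{Proc. American Control Conference}, pages 382--387, 2017.

\bibitem[Watson(1964)]{watson}
G.S. Watson. A note on maximum likelihood. \emph{Sankhy\=a, Series A}, 26:303--304, 1964.

\bibitem[Weerts et~al.(2018)]{weerts}
H.H.M. Weerts, P.M.J. Van den Hof and A.G. Dankers. Prediction error identification of linear dynamic networks with rank-reduced noise. \emph{Automatica}, 98:256--268, 2018. Numbering follows arXiv:1711.06369.

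\end{thebibliography}

\end{document}
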